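# A SHORT CONVERGENCE PROOF FOR A CONSTRAINED OPTIMIZATION APPROACH TO LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Chen and Zhuo solve the linear complementarity problem by minimizing the Fischer–Burmeister merit function subject to $y=Mx+q$. Their subproblem is regularized by the $\delta$-th power of the residual norm, where $0<\delta\le 2$. Their main theorem says that if the iterates converge to a strictly complementary solution, then the distance to the solution set tends to zero superlinearly, and quadratically when $\delta=2$. We give a short, self-contained proof based on Taylor's formula, the identity $\operatorname{range}A=\operatorname{range}AA^T$ and one completion of the square. It uses no error bound theorem, semismoothness or singular value decomposition. It also gives more: if one cluster point is a strictly complementary solution, then the whole sequence converges to it with Q-order at least $\min\{1+\delta,2\}$. An example shows that this order cannot be raised. Short proofs of the global convergence results are included.

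*Mathematics subject classification:* 90C33, 65K05.

*Key words:* LCP, Fischer–Burmeister function, Levenberg–Marquardt method, Strict complementarity, Superlinear convergence.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $w=(x,y)\in R^{2n}$ with

$$y=Mx+q,\qquad x\ge 0,\quad y\ge 0,\quad x^Ty=0. \tag{1}$$

We write $X$ for its solution set and call $w$ *feasible* if $y=Mx+q$. A solution is *strictly complementary* if $x_i+y_i>0$ for every $i$. All norms are Euclidean norms or the induced matrix norms.

With the Fischer–Burmeister function [8], set

$$\phi(a,b)=\sqrt{a^2+b^2}-a-b,\qquad \Phi(w)=\big(\phi(x_i,y_i)\big)_{i=1}^n. \tag{2}$$

Zhang, Chen and Zhuo [13] apply a Levenberg–Marquardt method with parameter $\mu=\|\Phi(w)\|^\delta$, $0<\delta\le2$, to the problem

$$\min\ \Psi(w)=\tfrac12\|\Phi(w)\|^2\qquad\text{s.t.}\quad y=Mx+q. \tag{3}$$

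Their main result [13, Theorem 3.1] assumes that the iterates $w^k$ converge to a strictly complementary solution, which need not be isolated. It states that $\operatorname{dist}(w^k,X)\to0$ superlinearly, and quadratically if $\delta=2$. Their proof gives the order $1+\delta/2$.

That proof follows Yamashita and Fukushima [12], whose argument is the simplest earlier route known to us and remains in use (see [3], and [11] for a survey). It starts from an error bound, which [13] quotes from [9]. It compares the computed step with the step to a nearest solution, derives a recursion for the distance to $X$, and keeps the iterates in a neighborhood by summing that recursion inside an induction. For smooth equations with an error bound, better rates are known at the price of further work. Fan and Yuan [7] obtain quadratic convergence for $1\le\delta\le2$ through the singular value decomposition. Fischer [10] uses upper Lipschitz continuity of a perturbed solution map, and Ahookhosh et al. [1] add a second estimate, for the gradient of the merit function.

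Our proof never looks for a nearby solution. Near a strictly complementary solution, $\Phi$ is linear up to an error of order $\|\Phi\|^2$. Consequently, if $B$ is the Jacobian restricted to feasible directions, then

$$\Phi(w)=BB^T\lambda+O(\|\Phi(w)\|^2)\qquad\text{for some }\lambda=O(\|\Phi(w)\|).$$

Given this representation, one inequality bounds both the step and the next residual, and it gives the order $\min\{1+\delta,2\}$ directly. An error bound along the iterates comes out at the end as a consequence.

The representation is an approximate *source condition* in the sense of Tikhonov regularization. Completing the square under such a condition is a classical device of that theory [5], and the improved order is the one expected from [7, 11]. Our contribution is the direct verification of the source condition for (1) and the short proof that results. No outside result is used beyond elementary calculus and linear algebra.

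Section 2 recalls the algorithm and proves its global convergence. Section 3 proves the main theorem, and needs from Section 2 only the algorithm, Lemma 2.1(i) and formula (8). Section 4 shows that the order is exact, and Section 5 concludes.

## 2. Algorithm Model and Global Convergence

The arguments in this section are standard: see [4, 6] for the two lemmas and [2] for the line search. We include them to cover the global results of [13] as well.

Let $L=\{(u,Mu):u\in R^n\}$ be the space of feasible directions, and let $\Pi$ be the orthogonal projector onto $L$. A feasible $w$ is a K–T point of (3) exactly when $\Pi\nabla\Psi(w)=0$.

Let $V\in R^{n\times2n}$ be a generalized Jacobian of $\Phi$ at $w$. Its $i$-th row has entries $\xi_i-1$ and $\zeta_i-1$ in columns $i$ and $n+i$, and zeros elsewhere. Here $(\xi_i,\zeta_i)=(x_i,y_i)/\sqrt{x_i^2+y_i^2}$ if $(x_i,y_i)\ne0$, and otherwise $(\xi_i,\zeta_i)$ is any point of the closed unit disc. These matrices are uniformly bounded.

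**Lemma 2.1.**

(i) *The solutions of (1) are the feasible zeros of $\Phi$, and $\|\Phi(w)\|\le3\operatorname{dist}(w,X)$ for all $w$.*

(ii) *$\Psi$ is continuously differentiable, and $\nabla\Psi(w)=V^T\Phi(w)$.*

*Proof.* The equation $\sqrt{a^2+b^2}=a+b$ holds exactly when $a+b\ge0$ and $ab=0$, that is, when $a,b\ge0$ and $ab=0$. Also, $\phi$, and hence $\Phi$, is Lipschitz with constant $1+\sqrt2<3$. This proves (i). Away from the origin, $\phi$ is smooth with bounded gradient. At the origin, $\phi^2=O(a^2+b^2)$ has zero gradient and $\phi\nabla\phi\to0$. This proves (ii). $\square$

**Lemma 2.2.** *If $M$ is a $P_0$ matrix, that is, all its principal minors are nonnegative, then every K–T point of (3) solves (1).*

*Proof.* Write $\phi_i=\phi(x_i,y_i)$. The $i$-th entries of $\nabla_x\Psi$ and $\nabla_y\Psi$ are $(\xi_i-1)\phi_i$ and $(\zeta_i-1)\phi_i$. If $\phi_i\neq0$, then $(x_i,y_i)$ lies on neither nonnegative half-axis, so $\xi_i<1$ and $\zeta_i<1$. Hence $\nabla_x\Psi=D\nabla_y\Psi$ for a positive diagonal matrix $D$, and the K–T condition $\nabla_x\Psi+M^T\nabla_y\Psi=0$ becomes $(D+M^T)\nabla_y\Psi=0$. Expansion in principal minors gives

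$$\det(D+M^T)=\sum_{S\subseteq\{1,\dots,n\}}\det M_{SS}\prod_{i\notin S}D_{ii}\ \ge\ \det D>0.$$

So $\nabla_y\Psi=0$, which forces every $\phi_i$ to vanish. $\square$

At a feasible $w$ with $\Phi(w)\ne0$, the search direction $d$ is the unique solution of

$$\min_{v\in L}\ \|\Phi(w)+Vv\|^2+\mu\|v\|^2,\qquad \mu=\|\Phi(w)\|^\delta. \tag{4}$$

**Algorithm 2.1** ([13]).

*Step 0.* Fix $\alpha,\beta,\gamma\in(0,1)$, $\delta\in(0,2]$ and a feasible $w^0$. Put $k=0$.

*Step 1.* Stop if $\Phi(w^k)=0$. Otherwise let $d^k$ solve (4) at $w=w^k$, and stop if $d^k=0$.

*Step 2.* If

$$\|\Phi(w^k+d^k)\|\le\gamma\|\Phi(w^k)\|, \tag{5}$$

put $w^{k+1}=w^k+d^k$ and go to Step 4.

*Step 3.* Find the least integer $m=m_k\ge0$ with

$$\Psi(w^k+\beta^md^k)-\Psi(w^k)\le\alpha\beta^m\nabla\Psi(w^k)^Td^k, \tag{6}$$

and put

$$w^{k+1}=w^k+\beta^{m_k}d^k. \tag{7}$$

*Step 4.* Increase $k$ by one and return to Step 1.

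**Remark.** Put $B=V\Pi$. Then

$$d\ \text{ minimizes }\ \|\Phi(w)+Bv\|^2+\mu\|v\|^2\ \text{ over all }v\in R^{2n},\qquad\text{and}\quad Bd=Vd. \tag{8}$$

Indeed, replacing $v$ by $\Pi v$ preserves the first term and does not increase the second, and $B$ agrees with $V$ on $L$. With $g=B^T\Phi(w)=\Pi\nabla\Psi(w)$, it follows that

$$d=-(B^TB+\mu I)^{-1}g,\qquad \nabla\Psi(w)^Td=-g^T(B^TB+\mu I)^{-1}g. \tag{9}$$

Thus $d=0$ at a K–T point, and $d$ is a descent direction elsewhere. So the algorithm is well defined and stops only at K–T points. Its iterates are feasible, and $\Psi(w^k)$ decreases. From now on we assume that the sequence $\{w^k\}$ is infinite.

**Theorem 2.1.** *Every cluster point of a sequence generated by Algorithm 2.1 is a K–T point of (3). If $M$ is a $P_0$ matrix, every cluster point solves (1).*

*Proof.* A cluster point $w^*$ is feasible. Suppose that $\Pi\nabla\Psi(w^*)\ne0$. Then $\Psi(w^k)\downarrow\Psi(w^*)>0$, so (5) holds only finitely often.

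Take a subsequence along which $w^k\to w^*$ and the matrices $V$ converge. Along it, $\mu$ has a positive limit, so (9) gives $d^k\to d^*$ with $\sigma=\nabla\Psi(w^*)^Td^*<0$. Choose an integer $m\geq 0$ with

$$\Psi(w^*+\beta^md^*)-\Psi(w^*)<\alpha\beta^m\sigma.$$

By continuity, this $m$ satisfies (6) for all large $k$ in the subsequence. For these $k$ we have $m_k\le m$, and (6) and (7) give

$$\Psi(w^{k+1})-\Psi(w^k)\le\alpha\beta^m\nabla\Psi(w^k)^Td^k\to\alpha\beta^m\sigma<0.$$

This contradicts the convergence of $\Psi(w^k)$. The last assertion follows from Lemma 2.2. $\square$

## 3. Local Convergence

In this section $M$ is arbitrary, and

$$p=\min\{1+\delta,\,2\}\ \ge\ 1+\delta/2.$$

Our assumption is weaker than that of [13, Theorem 3.1], since it does not require the sequence to converge.

**Assumption 3.1.** Some cluster point $w^*$ of $\{w^k\}$ is a strictly complementary solution of (1).

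**Lemma 3.1.** *Let $B$ be a matrix, let $\mu>0$, and let $d$ minimize $\|f+Bv\|^2+\mu\|v\|^2$ over all $v$. Then, for every vector $\lambda$,*

$$\|f+Bd-\mu\lambda\|^2+\mu\|d+B^T\lambda\|^2\le\|f-BB^T\lambda-\mu\lambda\|^2. \tag{10}$$

*Proof.* The function $\|f+Bv-\mu\lambda\|^2+\mu\|v+B^T\lambda\|^2$ differs from the given objective by a constant, because the cross terms $-2\mu\lambda^TBv$ and $2\mu v^TB^T\lambda$ cancel. So $d$ minimizes it too. Compare its values at $v=d$ and $v=-B^T\lambda$. $\square$

**Lemma 3.2.** *Let $w^*$ be a strictly complementary solution of (1). There is a constant $C>0$ such that, for every feasible $w$ sufficiently near $w^*$ with $\rho=\|\Phi(w)\|>0$, the solution $d$ of (4) satisfies*

$$\|d\|\le C\rho,\qquad\|\Phi(w+d)\|\le C\rho^p. \tag{11}$$

*Proof.* All $O$-estimates are uniform as $w\to w^*$ through feasible points. Note that $\rho\to0$.

Let $P\in R^{n\times2n}$ select from each pair $(x_i,y_i)$ the one coordinate that vanishes at $w^*$. Let $\hat w$ be $w$ with the selected coordinates set to zero; it need not be feasible. Near $w^*$ the other coordinates are positive, so $\Phi$ is smooth there. For $a>0$ we have

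$$\phi(a,0)=\phi(0,a)=0,\qquad\nabla\phi(a,0)=(0,-1),\qquad\nabla\phi(0,a)=(-1,0).$$

Hence $\Phi(\hat w)=0$ and $\Phi'(\hat w)=-P$, and Taylor's formula at $\hat w$ gives

$$\Phi(w)=-Pw+O(\|Pw\|^2),\qquad V=-P+O(\|Pw\|). \tag{12}$$

Since $Pw\to0$, the first relation shows that $Pw=O(\rho)$.

Put $A=P\Pi$, a fixed matrix. Since $w-w^*\in L$ and $Pw^*=0$,

$$Pw=A(w-w^*)\in\operatorname{range}A=\operatorname{range}AA^T.$$

The symmetric matrix $AA^T$ is invertible on its range, so $-Pw=AA^T\lambda$ for some $\lambda=O(\rho)$. By (12), $B=V\Pi=-A+O(\rho)$, and therefore

$$\Phi(w)=AA^T\lambda+O(\rho^2)=BB^T\lambda+O(\rho^2). \tag{13}$$

By (8), Lemma 3.1 applies with $f=\Phi(w)$. By (13) and $\mu\lambda=O(\rho^{1+\delta})$, the right side of (10) is $O(\rho^{2p})$. The two terms on its left side then give

$$\Phi(w)+Vd=\mu\lambda+O(\rho^p)=O(\rho^p),\qquad d=-B^T\lambda+O(\rho^{p-\delta/2})=O(\rho).$$

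Finally, $\Phi(w+d)=\Phi(w)+Vd+O(\|d\|^2)=O(\rho^p)$. $\square$

**Theorem 3.1.** *Let $\{w^k\}$ be generated by Algorithm 2.1 and satisfy Assumption 3.1. Then $w^k\to w^*$, and there is a constant $c$ such that, for all large $k$, we have $w^{k+1}=w^k+d^k$ and*

$$\operatorname{dist}(w^{k+1},X)\le\|w^{k+1}-w^*\|\le c\operatorname{dist}(w^k,X)^p\le c\|w^k-w^*\|^p. \tag{14}$$

*In particular, $\operatorname{dist}(w^k,X)$ and $\|w^k-w^*\|$ tend to zero Q-superlinearly for every $\delta\in(0,2]$, and Q-quadratically for every $\delta\in[1,2]$.*

*Proof.* Write $\rho_k=\|\Phi(w^k)\|$ and $K=C/(1-\gamma)$. Choose $\eta>0$ so small that Lemma 3.2 applies and $C\|\Phi(w)\|^{p-1}\le\gamma$ whenever $\|w-w^*\|<\eta$. If $\|w^k-w^*\|<\eta$, then (11) implies (5). So the full step is taken, $\rho_{k+1}\le\gamma\rho_k$, and

$$\|w^{k+1}-w^k\|\le C\rho_k\le K(\rho_k-\rho_{k+1}). \tag{15}$$

Thus $E_k=\|w^k-w^*\|+K\rho_k$ satisfies $E_{k+1}\le E_k$ whenever $E_k<\eta$. A subsequence of $E_k$ tends to zero, so $E_k\to0$. Hence $w^k\to w^*$, and (15) holds for all large $k$.

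Summing (15) from $k+1$ onward, and then using (11) and Lemma 2.1(i), we obtain

$$\|w^{k+1}-w^*\|\le K\rho_{k+1}\le KC\rho_k^p\le3^pKC\operatorname{dist}(w^k,X)^p.$$

The outer inequalities in (14) hold because $w^*\in X$. $\square$

This contains [13, Theorem 3.1]. Together with Theorem 2.1, it also gives the version announced in the concluding section of [13].

**Corollary 3.1.** *If $M$ is a $P_0$ matrix and some cluster point $w^*=(x^*,y^*)$ of $\{w^k\}$ satisfies $x_i^*+y_i^*>0$ for all $i$, then $w^*$ solves (1) and the conclusions of Theorem 3.1 hold.*

## 4. An Example

Numerical experiments with the algorithm are reported in [13]. Here we only check that the exponent in (14) cannot be raised for any $\delta\in(0,2]$.

Take $n=1$ and $M=q=1$. The only solution is $w^*=(0,1)$, and it is strictly complementary. At the feasible point $(x,x+1)$ the residual is

$$h(x)=\phi(x,x+1)=-x+\tfrac12x^2+O(x^3).$$

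The solution of (4) is $d=(t,t)$, where $t=-hh'/(h'^2+2\mu)$ and $\mu=|h|^\delta$. For small $x\ne0$ the full step is accepted by Lemma 3.2, and it leads to

$$x+t=\frac{xh'^2-hh'+2\mu x}{h'^2+2\mu}=2|x|^\delta x-\tfrac12x^2+o(|x|^p).$$

As $x\to0$, the ratio $|x+t|/|x|^p$ tends to $2$ if $\delta<1$ and to $1/2$ if $\delta>1$. If $\delta=1$, its one-sided limits are $3/2$ and $5/2$. So every small $x^0\ne0$ produces an infinite sequence that converges with order exactly $p$.

## 5. Conclusion

The local convergence theorem of Zhang, Chen and Zhuo follows from the representation (13) and the inequality (10). The argument needs only one cluster point that is a strictly complementary solution, and it gives convergence of the iterates with the sharp order $\min\{1+\delta,2\}$. Strict complementarity is used for the smoothness of $\Phi$ near that point and for the expansion (12). As in [13], no rate is proved at degenerate solutions.
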